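# Selfish Experts Beyond Binary Outcomes: Optimal Loss Ratios via Separate Scoring Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasters who care about their weight in an online learning algorithm may misreport their beliefs. Roughgarden and Schrijvers showed that, under the absolute loss, this prevents natural algorithms from having vanishing regret. For binary outcomes they gave an algorithm whose loss is at most 2.62 times that of the best expert. We study outcomes in an arbitrary finite metric space. For classification, we show that the optimal ratio is exactly $1/\ln 2\approx1.443$ for every number of classes, and we attain it with an explicit proper scoring rule. The same ratio is optimal for ordinal, tree and Hamming losses, and $3/2$ is achievable for every metric of negative type. Over all metrics, the worst-case optimal ratio is exactly 2. It is approached by the maximum norm in high dimension, where no scoring rule asymptotically improves on the standard, untruthful update.

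## I. Introduction

Prediction with expert advice is a basic model for combining forecasts [1], [2]. Let $(\mathcal Y,d)$ be a finite metric space with at least two points and diameter $D$. Write $\mathcal P$ for the set of distributions on $\mathcal Y$ and $\delta_y$ for the point mass at $y$. In round $t=1,\dots,T$, each of $n$ experts holds a belief $b_{i,t}\in\mathcal P$, the learner predicts $q_t\in\mathcal P$, and an outcome $y_t$ is revealed. A distribution is charged its expected distance to the outcome,

$$L(p,y)=\sum_{z\in\mathcal Y}p(z)\,d(z,y).\tag{1}$$

For two outcomes this is the absolute loss, and for $d(y,z)=\mathbf 1\{y\ne z\}$ it is the probability of misclassification. The learner's total loss is $M=\sum_tL(q_t,y_t)$, and that of expert $i$ is $m_i=\sum_tL(b_{i,t},y_t)$. When beliefs are observed, multiplicative weights guarantees

$$M\le\alpha\min_i m_i+o(T)\tag{2}$$

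with ratio $\alpha=1$.

Roughgarden and Schrijvers [3] consider *selfish* experts, whose beliefs are private. Expert $i$ sends a report $r_{i,t}$, and her weight, initially 1, evolves as

$$w_{i,t+1}=w_{i,t}\,f(r_{i,t},y_t)\tag{3}$$

for a positive update rule $f$. She chooses the report that maximizes her expected new weight. The algorithm is therefore incentive compatible (IC) exactly when $f$ is a proper scoring rule [4], [5]. The loss (1) is not proper: if weights are updated with it, an expert does best to report a median of her belief.

For two outcomes, [3] obtains the ratio 2.62 using the Brier score, and $2+\sqrt2$ for deterministic predictions using the spherical score. It also shows, under mild conditions, that the ratio must exceed 1 by an amount that depends on $f$. Later work treats experts who maximize their normalized weight [6], the selection of several experts [7], and bandit feedback [8], [9]. In those papers the learner is evaluated by a proper loss, and vanishing regret is possible. Scoring rules have also been optimized for other purposes, such as rewarding effort [10].

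For the loss (1), the analysis of [3] leaves open both the optimal ratio and the case of more than two outcomes. It is not clear whether the cost of selfishness grows with the number of outcomes, or whether it depends on the metric. We answer these questions by designing the loss that updates the weights separately from the loss that evaluates the predictions. We make the following contributions.

- For classification, we construct a scoring rule that achieves the ratio $1/\ln2$ for any number of classes, and we prove that this ratio is optimal. The result extends to trees and to product spaces.
- For metrics of negative type, which include Euclidean distance and Kendall's distance between rankings, we achieve $3/2$. This is within 4% of optimal.
- We show that the supremum of the optimal ratio over all metrics is exactly 2. The lower bound comes from an obstruction that is absent for two outcomes, and it holds for untruthful algorithms as well.

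## II. Main Results

### A. Scoring With One Loss and Evaluating With Another

An *algorithm* for $n$ experts and horizon $T$ consists of a set of reports, an update rule $f$ as in (3), and a prediction rule. The rule $f$ may depend on $n$ and $T$, but it is the same in every round. An expert with belief $b$ sends a report $r(b)$ maximizing $\sum_yb(y)f(r,y)$. We assume that the maximum is attained and that ties are broken by a fixed function of $b$. The algorithm is *strictly IC* if reports are distributions and $b$ is always the unique maximizer.

The prediction $q_t$ may be any function of the reports and outcomes seen so far, subject to one condition linking it to the weights. Some link is needed, since otherwise the learner could publish weights and then ignore them.

**Definition 1.** Fix a history, two experts with $w_{i,t}\ge w_{j,t}$, and the beliefs of all other experts. Let $q$ be the prediction when $(b_{i,t},b_{j,t})=(\delta_y,\delta_z)$, and let $q'$ be the prediction when these two beliefs are exchanged. The algorithm *respects the weights* if in every such situation

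$$L(q,y)-L(q,z)\le L(q',y)-L(q',z).\tag{4}$$

In words, when two experts are certain and disagree, the heavier one counts at least as much as the lighter one. We call $\alpha$ *achievable* if, for every $n$, there are weight-respecting algorithms for all large $T$ that satisfy (2) uniformly over beliefs and outcomes. The *optimal ratio* $\rho(\mathcal Y,d)$ is the infimum of the achievable ratios.

Let $\pi_{i,t}=w_{i,t}/\sum_jw_{j,t}$. Definition 1 covers all algorithms that predict $\sum_i\pi_{i,t}\,g(r_{i,t})$ for some map $g$, whether or not they are IC: if such algorithms have a finite ratio, they satisfy (4) for large $T$ (Appendix A).

A loss $\ell:\mathcal P\times\mathcal Y\to[0,\infty)$ is *proper* if $\langle p,\ell(p,\cdot)\rangle\le\langle p,\ell(p',\cdot)\rangle$ for all $p,p'$. A *proper score* satisfies the reverse inequality. The Bayes risks of a proper loss $\ell$ and of $L$ are

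$$H_\ell(p)=\langle p,\ell(p,\cdot)\rangle,\qquad R(p)=\min_{a\in\mathcal Y}L(p,a).$$

We call a minimizer $a$ a *median* of $p$. Our first theorem reduces algorithm design to finding a proper loss below $L$ with a large Bayes risk.

**Theorem 1.** *Let $\ell$ be a proper loss such that*

$$\ell(p,y)\le L(p,y)\quad\text{and}\quad\alpha H_\ell(p)\ge R(p)\qquad\text{for all }p,y.\tag{5}$$

*Then there is a map $g:\mathcal P\to\mathcal P$ with $L(g(p),y)\le\alpha\,\ell(p,y)$ for all $p,y$. For $\eta\in(0,1/2]$, the algorithm*

$$f(p,y)=1-\frac{\eta\,\ell(p,y)}{D}-\frac{\|p-\delta_y\|_2^2}{8T},\qquad q_t=\sum_i\pi_{i,t}\,g(r_{i,t})\tag{6}$$

*is strictly IC, respects the weights, and satisfies*

$$M\le\alpha\Big[(1+\eta)\min_im_i+\frac{D\ln(2n)}{\eta}\Big].$$

*Proof sketch.* The minimax theorem supplies $g$. The usual multiplicative weights analysis [1], [2] controls the weighted average of $\ell$, and the two pointwise inequalities convert this into a bound for $L$. Appendix A gives the details.

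Taking $\eta=\sqrt{\ln(2n)/T}$ gives (2) with additive term $2\alpha D\sqrt{T\ln(2n)}$. Predicting a median of $q_t$ makes the algorithm deterministic and at most doubles its loss.

The algorithms of [3] see the reports only through their weighted sums, whereas (6) applies $g$ before averaging. If truthful reports are not required, this difference does not affect the ratio. Appendix A shows that the plain weighted average attains the same ratio once reports are relabeled.

For a converse we must allow every positive $f$, including rules with a large learning rate or with a different scale for each outcome. Let $\mathcal B\subset\mathcal P$ be a finite set containing all point masses. We call $\ell$ *feasible on $\mathcal B$* if $\ell\le L$ on $\mathcal B\times\mathcal Y$ and

$$\ell(b,y)=\frac1\kappa\ln\frac{F(\delta_y,y)}{F(b,y)}\tag{7}$$

for some $\kappa>0$ and some positive proper score $F$. Such an $\ell$ is nonnegative, but it need not be proper.

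**Theorem 2.** *Let $\alpha>0$. Suppose that for every $\ell$ feasible on $\mathcal B$ there are $b\in\mathcal B$ and $y\ne z$ with*

$$\ell(b,y)+\ell(b,z)\le d(y,z)/\alpha.\tag{8}$$

*Then $\rho(\mathcal Y,d)\ge\alpha$.*

*Proof sketch.* As in [3], we exploit the disagreement between an expert's weight and her true loss. One expert alternates between losing weight as cheaply as possible and predicting perfectly. While she predicts perfectly, a heavier expert contradicts her, so (4) prevents the learner from benefiting. The remaining experts believe $b$, which by (8) makes her recovery slow. See Appendix B.

### B. Classification

Let $d(y,z)=\mathbf 1\{y\ne z\}$ on $K$ classes. Given $p$, number the classes so that $p_1\ge\dots\ge p_K$, breaking ties in a fixed way. Put $S_j=p_1+\dots+p_j$ and $\theta_j=S_{j-1}/S_j$, so that $\theta_1=0$. We define the *rank loss*

$$\ell^\star(p,k)=\theta_k+\sum_{j>k}\big(\theta_j-1-\ln\theta_j\big).\tag{9}$$

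**Theorem 3.** *The rank loss is proper, has Bayes risk*

$$H_{\ell^\star}(p)=\sum_{j=2}^KS_{j-1}\ln\frac{S_j}{S_{j-1}},\tag{10}$$

*and satisfies (5) with $\alpha=1/\ln2$. Conversely, every finite metric space with at least two points has $\rho\ge1/\ln2$. Hence*

$$\rho=\frac1{\ln2}$$

*for classification with any number $K\ge2$ of classes. The same equality holds for the vertex set of any weighted tree with its path metric, and for any finite product of such trees and classification spaces with the sum metric.*

*Proof sketch.* The right side of (10) is concave for each fixed ordering of the classes, and the decreasing ordering minimizes it. It is therefore concave in $p$, and (9) is a supporting linear function. The converse applies Theorem 2 to beliefs supported on two points. Appendix C contains the proof.

Formula (10) has a simple interpretation. Build up $p$ continuously, one class at a time from the largest to the smallest. Charge each new unit of mass its loss $L$ under the normalized mass already present. The total charge is (10).

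The map $g$ is also explicit. Class $k$ receives probability $\max\{0,1-\ell^\star(p,k)/\ln2\}$, and the remaining probability, which is nonnegative by Theorem 1, goes to the most likely class. Each round takes $O(nK\log K)$ operations.

### C. General Metrics

Let $a(p)$ be a median of $p$, and let $E(p)=\sum_{y,z}p(y)p(z)d(y,z)$. A metric has *negative type* if $\sum_{y,z}u_yu_zd(y,z)\le0$ whenever $\sum_yu_y=0$. All subsets of $\ell_1$ and of Euclidean space have this property [11].

**Theorem 4.** *For every metric, the loss $\ell(p,y)=\tfrac12d(a(p),y)$ is proper and satisfies (5) with $\alpha=2$. If $d$ has negative type, then*

$$\ell(p,y)=\tfrac13\big[d(a(p),y)+2L(p,y)-E(p)\big]\tag{11}$$

*is proper and satisfies (5) with $\alpha=3/2$.*

The term $2L(p,y)-E(p)$ is the known kernel, or energy, score [5]. In (11), its negative part offsets the error made by replacing a belief with its median. The proof is in Appendix D.

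The first loss in Theorem 4 is, in effect, what the standard untruthful update already implements. It retains only a median of each belief, so one might expect a better scoring rule to improve on it by a fixed margin, as happens for negative type. The next theorem shows that this is impossible in general.

**Theorem 5.** *Let $\mathcal Y=\{-2,-1,0,1,2\}^N$ and $d(y,z)=\|y-z\|_\infty$. If $\varepsilon\in(0,1/2]$ and $N\ge24\,\varepsilon^{-3}e^{3+1/\varepsilon}$, then*

$$\rho(\mathcal Y,d)\ge\frac2{1+3\varepsilon}.$$

*Consequently, the supremum of $\rho$ over finite metric spaces equals 2.*

*Proof sketch.* Reveal the coordinates of a biased random sign vector one at a time. The optimal expected score is a bounded convex function of the conditional law, so at some step it barely increases on average. At that step there are two outcomes at distance 4, each at distance 1 from one of the two branches. Consider a belief concentrated on the unlikely branch, with a little mass on the outcome adjacent to the likely branch. Properness forces this belief to have loss at most about 1 on *both* outcomes, and Theorem 2 applies. Appendix E gives the full argument.

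## III. Illustration of Results

### A. Three Classes

Table I evaluates the rank loss at $p=(0.5,0.3,0.2)$. The prediction made on the expert's behalf is sharper than her belief, but less extreme than the point mass she would report under the standard update.

*Table I. The rank loss and the resulting prediction, to three decimals.*

| Class $k$ | $p_k$ | $L(p,k)$ | $\ell^\star(p,k)$ | $g(p)_k$ | $L(g(p),k)$ |
|---|---|---|---|---|---|
| 1 | 0.5 | 0.5 | 0.118 | 0.935 | 0.065 |
| 2 | 0.3 | 0.7 | 0.648 | 0.065 | 0.935 |
| 3 | 0.2 | 0.8 | 0.800 | 0 | 1 |

Familiar losses do not give the constant $1/\ln2$ in (5). Each of the following equals $L$ at point masses, so none can be scaled up.

- The Brier loss $\tfrac12\|p-\delta_y\|_2^2$ requires $\alpha\ge2$, as seen at $p=(\tfrac12,\tfrac12,0,\dots,0)$.
- The spherical loss $1-p_y/\|p\|_2$ requires $\alpha\ge1+1/\sqrt2$, at the same $p$.
- Half the sum of the two-class rank losses for "class $k$ versus the rest" has Bayes risk $\frac{K-1}2\ln\frac K{K-1}\le\frac12$ at the uniform distribution. It therefore requires $\alpha\ge2-2/K$.

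The last example shows that the usual reduction to two classes does not yield Theorem 3.

### B. One Outcome Space Under Several Metrics

Suppose the experts forecast $N$ ratings, each on a five-point scale. Table II shows that the optimal ratio depends on how errors are combined, even though the set of outcomes is fixed.

*Table II. Optimal ratios on $\{-2,\dots,2\}^N$.*

| Distance | Optimal ratio | Theorems |
|---|---|---|
| Whether any rating is wrong | $1/\ln2$ | 3 |
| Number of wrong ratings | $1/\ln2$ | 3 |
| Sum of absolute errors | $1/\ln2$ | 3 |
| Euclidean distance | between $1/\ln2$ and $3/2$ | 3, 4 |
| Largest absolute error | between $2-O(1/\log N)$ and $2$ | 4, 5 |

## IV. Concluding Remarks

We have determined the cost of selfish experts for classification and in the worst case over metric losses. The ratio remains $1/\ln2$ however many classes there are, while the geometry of the loss can drive it arbitrarily close to 2. We have not closed the gap between $1/\ln2$ and $3/2$ for metrics of negative type, and we do not know whether the rate of convergence in Theorem 5 is sharp. Our lower bounds use many experts and an update rule that is fixed across rounds. The exact ratio for a given small number of experts is a natural next question.

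## Appendix A: Proof of Theorem 1

Throughout the appendices we use the averaged triangle inequality

$$d(y,z)\le L(p,y)+L(p,z).\tag{12}$$

**Existence of $g$.** Fix $p$. By the minimax theorem, properness and (5),

$$\min_{q\in\mathcal P}\max_y\big[L(q,y)-\alpha\ell(p,y)\big]=\max_{x\in\mathcal P}\big[R(x)-\alpha\langle x,\ell(p,\cdot)\rangle\big]\le\max_{x\in\mathcal P}\big[R(x)-\alpha H_\ell(x)\big]\le0.$$

Let $g(p)$ be a minimizing $q$. Since $\ell(\delta_y,y)=0$, we have $g(\delta_y)=\delta_y$.

**Incentives.** The rule $f$ in (6) is at least $1/4$. It is strictly proper because $\ell$ is proper and the Brier loss is strictly proper. Hence $r_{i,t}=b_{i,t}$.

**Condition (4).** Consider any algorithm that predicts $\sum_i\pi_{i,t}g(r_{i,t})$, and write $g_y=g(r(\delta_y))$. For $y\ne z$, the left side of (4) minus the right side equals

$$(\pi_{i,t}-\pi_{j,t})\big[L(g_y,y)-L(g_y,z)+L(g_z,z)-L(g_z,y)\big].$$

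By (12), the bracket is at most $2[L(g_y,y)+L(g_z,z)-d(y,z)]$. For (6) this is negative, since $g_y=\delta_y$.

More generally, suppose averaging algorithms have a finite ratio. Apply (2) to the sequence in which every belief is $\delta_y$ and every outcome is $y$. This gives $L(g_y,y)\to0$ as $T\to\infty$, so (4) holds for large $T$.

**Loss bound.** Let $\bar\ell_t=\sum_i\pi_{i,t}\ell(b_{i,t},y_t)$. The total final weight is at most $n\exp(-\frac\eta D\sum_t\bar\ell_t)$. Also $f\ge(1-\eta\ell/D)(1-\frac1{2T})$. Using $\ln(1-u)\ge-u-u^2$ on $[0,1/2]$ and $\ell\le L\le D$, we obtain

$$w_{i,T+1}\ge\tfrac12\exp\big(-\tfrac\eta D(1+\eta)m_i\big).$$

Comparing the two bounds gives $\sum_t\bar\ell_t\le(1+\eta)m_i+D\ln(2n)/\eta$. Since $L$ is linear in its first argument, $L(q_t,y_t)\le\alpha\bar\ell_t$. This proves the theorem. ∎

We now justify the two variants mentioned after the theorem. If $a$ is a median of $q_t$, then (12) gives $d(a,y)\le2L(q_t,y)$ for every $y$.

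For plain averaging, round $g(p)$ to a distribution $\hat g(p)$ whose entries are multiples of $1/T$, moving each entry by less than $1/T$. Put

$$r(p)=\frac{(T+1)\,\hat g(p)+p}{T+2}.$$

If $r(p)=r(p')$, then $\|\hat g(p)-\hat g(p')\|_\infty<1/T$. Thus $\hat g(p)=\hat g(p')$, and then $p=p'$. We may therefore give the report $r(p)$ the update $f(p,\cdot)$ from (6), and give every other report the constant update $1/8$. The unique best response to $b$ is $r(b)$. Moreover $r(\delta_y)=\delta_y$, so (4) holds. Predicting $\sum_i\pi_{i,t}r_{i,t}$ changes $M$ by only $O(|\mathcal Y|D)$.

## Appendix B: Proof of Theorem 2

Fix $n\ge2$, a horizon $T$, and a weight-respecting algorithm. The score $F(b,y)=f(r(b),y)$ is positive, and it is proper because $r(b)$ is a best response. Define

$$\kappa=\max_{b\in\mathcal B,\ y:\ b\ne\delta_y}\frac{\ln\big(F(\delta_y,y)/F(b,y)\big)}{L(b,y)}\ \ge0.$$

Assume for now that $\kappa>0$. Then (7) defines a feasible $\ell$. Some pair $(b^*,y^*)$ satisfies $\ell(b^*,y^*)=L(b^*,y^*)=:L^*>0$. Choose $b,y,z$ as in (8), and set

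$$\alpha_n=\Big(\frac1\alpha+\frac2{n-1}\Big)^{-1},\qquad h_u=\ell(b,u)+\frac{d(y,z)}{n-1}\quad\text{for }u\in\{y,z\}.$$

By (8), $\alpha_n(h_y+h_z)\le d(y,z)$. We track the deficit of expert $n$,

$$\Phi=\frac1\kappa\Big(\frac1{n-1}\sum_{i<n}\ln w_i-\ln w_n\Big),$$

together with a counter $\Lambda$. Both start at 0, and we maintain $\Phi\ge\Lambda$. Each round is chosen as follows.

**Case 1: $\Lambda<0$.** Expert $n$ believes $b^*$, all others believe $\delta_{y^*}$, and the outcome is $y^*$. Both $\Phi$ and $m_n$ increase by $L^*$. We add $L^*$ to $\Lambda$.

**Case 2: $\Lambda\ge0$.** Since $\Phi\ge0$, some expert $i<n$ has $w_i\ge w_n$. All experts other than $i$ and $n$ believe $b$. For $u\in\{y,z\}$, consider the scenario in which expert $n$ is certain of $u$, expert $i$ is certain of the other point, and the outcome is $u$. Let $A_u$ be the learner's loss in this scenario.

In the notation of (4), $A_z=L(q,z)$ and $A_y=L(q',y)$. Hence (4) and (12) give

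$$2(A_y+A_z)\ge L(q,y)+L(q,z)+L(q',y)+L(q',z)\ge2d(y,z).$$

Some $u$ therefore satisfies $A_u\ge\alpha_nh_u$, and we play that scenario. Expert $n$ incurs no loss. The deficit $\Phi$ decreases by at most $[(n-2)\ell(b,u)+d(y,z)]/(n-1)\le h_u$. We subtract $h_u$ from $\Lambda$.

Let $C$ be the total amount subtracted from $\Lambda$. Then $M\ge\alpha_nC$. The counter increases only when it is negative, and by at most $D$, so $m_n-C=\Lambda\le D$.

Let $\gamma$ be the least positive value of $L$ on $\mathcal B\times\mathcal Y$, divided by $n-1$. It depends on neither $T$ nor the algorithm. Every round increases $m_n+C$ by at least $\gamma$, so $C\ge(\gamma T-D)/2$. For $0\le\beta<\alpha_n$,

$$M-\beta\min_im_i\ge(\alpha_n-\beta)\frac{\gamma T-D}2-\beta D,$$

which is linear in $T$.

If $\kappa=0$, all weights remain equal as long as the beliefs lie in $\mathcal B$. Fix any $b\in\mathcal B$ and $y\ne z$, and in every round play the scenario of Case 2 with the larger $A_u$. Then $m_n=0$ and $M\ge Td(y,z)/2$, which is again linear.

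Since $q_t$ is a function of the reports and past outcomes, these sequences can be fixed in advance. Thus no $\beta<\alpha_n$ is achievable. Letting $n\to\infty$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

For $x\in\mathcal P$ and an ordering $\sigma$ of the classes, let $X_j$ be the mass that $x$ gives to the first $j$ classes. Put

$$H_\sigma(x)=\sum_{j=2}^KX_{j-1}\ln\frac{X_j}{X_{j-1}},\qquad H(x)=\min_\sigma H_\sigma(x),$$

where terms with $X_{j-1}=0$ are zero.

**Claim 1:** A decreasing ordering of $x$ attains $H(x)$.

*Proof.* Moving a class of mass zero does not change $H_\sigma$. Consider adjacent classes of masses $u\ge v>0$, preceded by total mass $s$, and let $t=s+u+v$. Their two terms sum to

$$s\ln(t/s)-u\ln(1-v/t)\qquad\text{or}\qquad s\ln(t/s)-v\ln(1-u/t),$$

according to whether $u$ or $v$ comes first. The function $-\ln(1-\xi)/\xi$ is increasing on $(0,1)$, so the first expression is no larger than the second. All other terms are unaffected, and sorting by adjacent exchanges proves the claim.

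**Claim 2:** $\ell^\star$ is a proper loss with Bayes risk $H$.

*Proof.* Nonnegativity follows from $\ln\theta\le\theta-1$. Let $\sigma$ be the ordering used for $p$ in (9). For any $x\in\mathcal P$, exchanging the order of summation gives

$$\langle x,\ell^\star(p,\cdot)\rangle=\sum_{j=2}^K\big[X_j\theta_j-X_{j-1}(1+\ln\theta_j)\big]\ge H_\sigma(x)\ge H(x).$$

The first inequality holds term by term. It is trivial if $X_{j-1}=0$, and otherwise it is $\ln\xi\le\xi-1$ with $\xi=\theta_jX_j/X_{j-1}$. For $x=p$, the first inequality is an equality because $\xi=1$, and the second is an equality by Claim 1.

**Claim 3:** $\ell^\star(p,k)\le1-p_k=L(p,k)$.

*Proof.* For $j>k$, the inequalities $-\ln\theta\le1/\theta-1$ and $p_j\le p_k$ give

$$\theta_j-1-\ln\theta_j\le\frac{(1-\theta_j)^2}{\theta_j}=\frac{p_j^2}{S_{j-1}S_j}\le p_k\Big(\frac1{S_{j-1}}-\frac1{S_j}\Big).$$

The sum over $j>k$ is at most $p_k/S_k-p_k$. Adding $\theta_k=1-p_k/S_k$ proves the claim.

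**Claim 4:** $H(p)\ge R(p)\ln2$.

*Proof.* For $j\ge2$ we have $p_j\le S_{j-1}$. By concavity, $\ln(1+\xi)\ge\xi\ln2$ on $[0,1]$. The $j$th term of (10) is therefore at least $p_j\ln2$, and $\sum_{j\ge2}p_j=1-p_1=R(p)$.

Claims 2–4 and Theorem 1 show that $1/\ln2$ is achievable for classification.

**Trees and products.** Each edge of a tree splits the vertices into two classes. Let $\ell$ be the sum of the corresponding two-class rank losses, weighted by edge length. This is the decomposition used for the ranked probability score [12]. The loss $\ell$ is proper, and $L$ is the same weighted sum of two-class losses.

The tree has a vertex whose removal leaves components of mass at most $1/2$. This vertex lies on a side of mass at least $1/2$ of every edge, so $R$ also decomposes over the edges. Thus (5) holds with $\alpha=1/\ln2$.

For a product with the sum metric, add the losses of the marginals. The sum is proper, and $L$, $R$ and $H_\ell$ are additive over the factors, so (5) is preserved.

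**Lower bound.** Fix $y\ne z$ in any metric space and an integer $k\ge1$. For $0\le j\le2k$, let $t_j=j/(2k)$ and $b_j=(1-t_j)\delta_y+t_j\delta_z$. Let $\mathcal B$ consist of these beliefs and all point masses, and let $\ell$ be feasible on $\mathcal B$.

Write $u_j=F(b_j,y)$ and $v_j=F(b_j,z)$. Exchanging $y$ and $z$ if necessary, assume $v_k\ge u_k$. Properness at $b_{j-1}$ and at $b_j$ gives

$$\begin{aligned}t_{j-1}(v_j-v_{j-1})&\le(1-t_{j-1})(u_{j-1}-u_j),\\(1-t_j)(u_{j-1}-u_j)&\le t_j(v_j-v_{j-1}).\end{aligned}$$

Since $t_j>t_{j-1}$, eliminating either difference shows that the other is nonnegative. Hence $v_j\ge u_j$ for all $j\ge k$.

Put $\gamma_j=1/t_j-1$. For $j>k$,

$$\ln\frac{v_j}{v_{j-1}}\le\frac{v_j-v_{j-1}}{v_{j-1}}\le\gamma_{j-1}\frac{u_{j-1}-u_j}{u_{j-1}}\le\gamma_{j-1}\ln\frac{u_{j-1}}{u_j}.$$

Divide by $\kappa$ and sum over $j$. Since $\ell(b_{2k},z)=0$,

$$\ell(b_k,z)\le\sum_{j=k+1}^{2k}\gamma_{j-1}\big[\ell(b_j,y)-\ell(b_{j-1},y)\big].$$

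Now sum by parts, using $\gamma_k=1$, $\gamma_{2k}=0$ and $\ell(b_j,y)\le t_jd(y,z)$:

$$\ell(b_k,y)+\ell(b_k,z)\le\sum_{j=k+1}^{2k}(\gamma_{j-1}-\gamma_j)\,\ell(b_j,y)\le d(y,z)\sum_{j=k+1}^{2k}\frac1{j-1}\le d(y,z)\Big(\ln2+\frac1{2k}\Big).$$

Applying Theorem 2 and letting $k\to\infty$ gives $\rho\ge1/\ln2$. ∎

## Appendix D: Proof of Theorem 4

The loss $d(a(p),y)$ is proper with Bayes risk $R$, by the definition of a median. By (12),

$$d(a(p),y)\le R(p)+L(p,y)\le2L(p,y).\tag{13}$$

This proves the first statement.

Now let $e(p,y)=2L(p,y)-E(p)$, which is nonnegative by the triangle inequality. If $d$ has negative type, then for all $x\in\mathcal P$,

$$\langle x,e(p,\cdot)\rangle-E(x)=-\sum_{y,z}\big(x(y)-p(y)\big)\big(x(z)-p(z)\big)d(y,z)\ge0.$$

Thus $e$ is proper with Bayes risk $E$. Moreover, $E(p)=\sum_yp(y)L(p,y)\ge R(p)$.

The loss (11) is therefore proper, with Bayes risk $(R+E)/3\ge2R/3$. By the first inequality in (13), it is at most $L(p,y)+(R(p)-E(p))/3\le L(p,y)$. ∎

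## Appendix E: Proof of Theorem 5

Let $\mu$ be the distribution on $\{-1,+1\}^N$ whose coordinates are independent and equal $-1$ with probability $\varepsilon$. For a sign string $s$ of length $j\le N$, let $P(s)$ be the probability that a sample begins with $s$, and let $\mu_s$ be the corresponding conditional law. Put

$$v(s)=(2s_1,\dots,2s_j,0,\dots,0)\in\mathcal Y.$$

A sign vector is at distance 1 from $v(s)$ if it begins with $s$, and at distance 3 otherwise.

For $|s|<N$, denote the two extensions of $s$ by $s+$ and $s-$, and define

$$y_s=v(s+),\qquad z_s=v(s-),\qquad b_s=(1-\varepsilon)\mu_{s-}+\varepsilon\delta_{y_s}.$$

Since $\mu_s=(1-\varepsilon)\mu_{s+}+\varepsilon\mu_{s-}$, we have

$$d(y_s,z_s)=4,\qquad L(\mu_s,y_s)=1+2\varepsilon,\qquad L(b_s,z_s)=1+3\varepsilon.\tag{14}$$

Let $\mathcal B$ consist of all $\mu_s$, all $b_s$, all point masses, and all two-point distributions with masses $(\frac12,\frac12)$ or $(\frac14,\frac34)$. Let $\ell$ be feasible on $\mathcal B$. Write $c_y=F(\delta_y,y)$, so that $F(b,y)=c_ye^{-\kappa\ell(b,y)}$. By Theorem 2, it suffices to find $b\in\mathcal B$ and $y\ne z$ with

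$$\ell(b,y)+\ell(b,z)\le\frac{1+3\varepsilon}2\,d(y,z).\tag{15}$$

**Case 1: $c_y>12c_z$ for some $y,z$.** Write $d=d(y,z)$ and take $b=\frac14\delta_y+\frac34\delta_z$. Properness at $b$ against the report $\delta_y$ gives

$$c_y-F(b,y)\le3\big[F(b,z)-F(\delta_y,z)\big]\le3c_z(1-e^{-\kappa d}).$$

By concavity of $t\mapsto1-e^{-t}$,

$$1-e^{-\kappa\ell(b,y)}\le\tfrac14(1-e^{-\kappa d})\le1-e^{-\kappa d/4}.$$

Thus $\ell(b,y)\le d/4$. Also $\ell(b,z)\le L(b,z)=d/4$, so (15) holds.

**Case 2: $\kappa>1/\varepsilon$.** Choose $y,z$ at distance 4, labeled so that $c_y\ge c_z$, and take $b=\frac12(\delta_y+\delta_z)$. Properness against the report $\delta_y$ gives $F(b,y)+F(b,z)\ge c_y$. Hence some $u\in\{y,z\}$ has $F(b,u)\ge c_u/2$, that is, $\ell(b,u)\le(\ln2)/\kappa<\varepsilon$. The loss at the other point is at most 2, so (15) holds.

**Case 3: $\kappa\le1/\varepsilon$, and $c_{\max}:=\max_yc_y\le12c_z$ for all $z$.** Let $G(p)=\langle p,F(p,\cdot)\rangle$. For $|s|<N$, define

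$$J_s=(1-\varepsilon)G(\mu_{s+})+\varepsilon G(\mu_{s-})-G(\mu_s).$$

Expanding $G(\mu_s)$ gives

$$J_s=(1-\varepsilon)\big[G(\mu_{s+})-\langle\mu_{s+},F(\mu_s,\cdot)\rangle\big]+\varepsilon\big[G(\mu_{s-})-\langle\mu_{s-},F(\mu_s,\cdot)\rangle\big].$$

Both brackets are nonnegative by properness, so $J_s\ge0$. Dropping the first bracket and using properness at $\mu_{s-}$ against the report $b_s$, we get

$$J_s\ge\varepsilon\,\langle\mu_{s-},F(b_s,\cdot)-F(\mu_s,\cdot)\rangle.$$

Properness at $b_s$ against the report $\mu_s$ reads

$$(1-\varepsilon)\langle\mu_{s-},F(b_s,\cdot)-F(\mu_s,\cdot)\rangle\ge\varepsilon\big[F(\mu_s,y_s)-F(b_s,y_s)\big].$$

Combining the last two inequalities yields

$$F(\mu_s,y_s)-F(b_s,y_s)\le J_s/\varepsilon^2.\tag{16}$$

The weighted sum of the $J_s$ telescopes. Since $\ell(\mu,x)\le L(\mu,x)\le2$ for every sign vector $x$,

$$\sum_{|s|<N}P(s)J_s=\sum_x\mu(x)\big[c_x-F(\mu,x)\big]\le2\kappa c_{\max}.$$

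We also have $\sum_{|s|<N}P(s)=N$, so some $s$ satisfies $J_s\le2\kappa c_{\max}/N$. For this $s$, divide (16) by $c_{y_s}$ and use (14):

$$e^{-\kappa\ell(b_s,y_s)}\ge e^{-\kappa(1+2\varepsilon)}-\frac{24\kappa}{\varepsilon^2N}.$$

The assumption on $N$ and the bound $\kappa(1+3\varepsilon)\le3+1/\varepsilon$ imply that the subtracted term is at most $\kappa\varepsilon e^{-\kappa(1+3\varepsilon)}$. Therefore

$$e^{-\kappa\ell(b_s,y_s)}\ge e^{-\kappa(1+3\varepsilon)}\big(e^{\kappa\varepsilon}-\kappa\varepsilon\big)\ge e^{-\kappa(1+3\varepsilon)}.$$

Thus $\ell(b_s,y_s)\le1+3\varepsilon$. By (14), $\ell(b_s,z_s)\le1+3\varepsilon$ as well, and $d(y_s,z_s)=4$. This establishes (15) in the last case.

Theorem 2 now gives $\rho\ge2/(1+3\varepsilon)$. Letting $\varepsilon\to0$ and applying Theorem 4 shows that the supremum of $\rho$ over finite metric spaces is 2. ∎
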